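# Learning how to Decide under Dependent Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT:

An individual learns a Boolean conjunction from positive examples and sees only one attribute of each. Schlag [1991] showed that hill-climbing is the only optimal way to choose attributes, up to order, when the prior on examples and the prior on concepts are both independent over attributes.

This paper allows any prior on concepts with full support. The optimal algorithms are then exactly the reorderings of those that hill-climb until D rounds remain and finish optimally. The number D is explicit, does not depend on the horizon, and is of the best possible order up to a logarithm of the number of attributes. If examples are dependent too, no such D need exist. For an open class of such priors, however, hill-climbing with one extra round eventually beats every algorithm.

## 1. INTRODUCTION:

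Someone who wants to act only when a phenomenon occurs must first find out which circumstances it requires. Beliefs about this are rarely independent. An investor who sees a market thrive despite high interest rates will also revise her view of the role of inflation. An observation then has two uses: it may widen the set of situations in which she can act, and it may tell her where to look next. A rule that maximizes immediate improvement ignores the second use.

Schlag [1991] introduced a Bayesian model of this problem. In each of n rounds the individual sees one attribute, of her choice, of a positive example. Afterwards she acts only in situations that she knows to be positive. His main theorem says that an algorithm is optimal if and only if it is a reordering of a locally optimal, or hill-climbing, algorithm. It assumes that both priors are independent over attributes. He gives a counterexample with dependent examples and leaves dependent priors for future research.

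Our main result (Theorem 1) removes the independence assumption on concepts. With independent examples, hill-climbing is exactly optimal in all but the last D rounds, and every optimal algorithm can be reordered into this form. Moreover, hill-climbing for n+D rounds makes every observation that an optimal algorithm makes in n rounds. Suppose there are r attributes, with marginal probabilities bounded away from 0 and 1, and every concept has prior probability at least ε. Then for Schlag's objective D = O(r log r log(1/ε)). The theorem also covers every other strictly increasing objective.

Two counterexamples show that little more can be expected (Theorem 2). The final phase may need order r log(1/ε) rounds, however large n is. And under arbitrarily weak dependence in the examples, it may need a fixed fraction of all rounds.

We then turn to long learning phases. With independent examples and almost any prior on concepts, Schlag's conclusion holds outside an event of exponentially small probability (Theorem 3). For an open class of priors on examples and every prior on concepts, hill-climbing is eventually less than one round behind the optimum (Theorem 4). This class contains Schlag's counterexample.

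## 2. THE MODEL:

The model is Schlag's. There are $r\ge2$ attributes, and $\Omega=\{0,1\}^r$ is the set of items. For $x\in\Omega$ and $S\subseteq\{1,\dots,r\}$, let $x^S$ be the set of items that agree with $x$ outside $S$. These sets are the *concepts*, and the attributes in $S$ are *free* in $x^S$.

There is a prior $X$ on items and a prior $Q$ on concepts. Both always have full support. A prior is *independent* if it is the product of its marginals, where concepts are viewed as elements of $\{0,1,*\}^r$.

Nature draws a concept $J$ from $Q$. In each of $n\ge r$ rounds the individual specifies an attribute and sees its value in a fresh draw from $X$ conditioned on $J$.

Let $t_i(h)$ be the number of times attribute $i$ is specified in a history $h$. An attribute is *open* if exactly one of its values has been seen, and *contradicted* if both have. The set of contradicted attributes is $Z=Z(h)$. A history is *complete* if every attribute has been specified. At a complete history, $x$ denotes the item formed by the first observed values.

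A *procedure* of depth $n$ is a deterministic rule for specifying attributes that uses at most $n$ rounds. It is a *tree* if it stops exactly when round $n$ is over or all attributes are contradicted. The *quiet path* from a complete history is the continuation on which no further attribute is contradicted. It is unique if contradicted attributes are never specified.

It is convenient to draw all observations in advance. Given $J$, each attribute $i$ has a *tape* of cells, each distributed as the $i$-th attribute of a positive example. All cells are conditionally independent, and the $t$-th specification of $i$ reads cell $t$ of tape $i$. This leaves the distribution of histories unchanged.

Two procedures are *reorderings* of each other if they read the same cells for every realization of the tapes. They then have the same profile in Schlag's sense. Since equal profiles give equal values, Theorem 1 holds under either notion.

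## 3. OPTIMAL DECISIONS:

After a history $h$, the items known to be positive form the set $A(h)=x^{Z(h)}$ if $h$ is complete, and $A(h)=\varnothing$ otherwise. The individual decides at the first opportunity that lies in $A(h)$.

Her payoff is $u(A(h))$, where $u$ takes values in $[0,1]$ and is strictly increasing under inclusion. Schlag uses $u(A)=X(A)$. Discounting the time of the decision by a factor $\beta\in(0,1)$ gives another example, $u(A)=X(A)/(1-\beta+\beta X(A))$.

Put $\varepsilon=\min_JQ(J)$. Let $\xi>0$ be a lower bound on the probability of each item and on $u(B)-u(A)$ for $A\subsetneq B$.

The expected payoff of a procedure $T$ is $EV(T)$. A procedure is *optimal* if it maximizes $EV$ at its depth, and an optimal tree is *globally optimal*. Any procedure can be turned into a tree without lowering its value. Every history has positive probability, so an optimal procedure is also optimal given each of its histories.

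The next two lemmas hold for all priors. The first is a form of Schlag's switching argument.

**LEMMA 1:**

(i) If $T$ specifies $i$ at or after $h$ on every path through $h$, then the part of $T$ from $h$ on can be reordered to begin with $i$.

(ii) An optimal procedure specifies every attribute on every path.

**PROOF:** (i) Read the next cell of tape $i$. Then imitate $T$, answering its first request for $i$ from memory.

(ii) Read the first cell of every tape. Then imitate $T$ in the same way, stopping after round $n$ at the latest. Where $T$ specifies all attributes, the payoff is unchanged. Elsewhere it is strictly higher. ∎

**LEMMA 2:** Let $i\ne j$ be open at a complete history $h$. If $T$ is optimal given $h$ and specifies $j$ at $h$, then
$$P(j\text{ is free in }J\mid h)\ \ge\ \xi^2\,P\big(J=x^{Z\cup\{i\}}\text{ and }i\text{ is open when }T\text{ stops}\mid h\big).$$

**PROOF:** Skip the specification at $h$, follow $T$ as though it had shown the value $x(j)$, and spend the saved round on $i$ at the end.

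If $j$ is free, this loses at most 1. If $j$ is not free, the assumed value is correct and nothing is lost. The event on the right belongs to the second case. On that event, the last observation contradicts $i$ with probability at least $\xi$, and a contradiction gains at least $\xi$. By optimality the expected gain cannot exceed the expected loss. ∎

## 4. LOCALLY OPTIMAL TREES:

For $i\in S$ define the *rate*
$$\ell_i(x,S)=-\ln\frac{X(\{y\in x^S:y(i)=x(i)\})}{X(x^S)}>0,$$
and put
$$\ell_i(x)=\ell_i(x,\{i\}),\qquad C(x)=\sum_i\frac1{\ell_i(x)},\qquad E_S(x)=\sum_{i\in S}\frac{\ell_i(x,S)}{\ell_i(x)}.$$

At a complete history $h$, the possible concepts are the $x^S$ with $S\supseteq Z$. Let $W_S(h)=P(J=x^S,\,h)$. One more specification of an open attribute $i$ adds
$$\Delta_i(h)=\big(u(x^{Z\cup\{i\}})-u(x^Z)\big)\sum_{S\supseteq Z\cup\{i\}}W_S(h)\big(1-e^{-\ell_i(x,S)}\big)\tag{1}$$
to the value. Specifying a contradicted attribute adds nothing.

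A *locally optimal tree* specifies each attribute once in the first $r$ rounds, and afterwards always specifies an open attribute that maximizes (1). Ties may be broken in any way. Throughout, $G$ is such a tree of unbounded depth, and $G_n$ consists of its first $n$ rounds. The *quiet path of $x$* is the path with first values $x$ and no contradictions.

In the proofs, $c$ denotes a positive constant that may change from line to line. Both $c$ and the constants in $O(\cdot)$ depend only on $X$, $Q$ and $u$. When some attribute is open, put
$$e_S(h)=\sum_{i\in S}t_i(h)\,\ell_i(x,S),\qquad \Phi(h)=\min_{S\supsetneq Z}e_S(h).$$
Note that $\Phi$ never decreases along a path. If no attribute has been specified after its contradiction, at most $r$ observed values differ from $x$. Then $W_S(h)$ is within a constant factor of $e^{-e_S(h)}$ for all $S\supseteq Z$.

**LEMMA 3:**

(i) If $G$ specifies $i$ at a complete history $h$, then $\Delta_i(h)\ge c\,e^{-\Phi(h)}$, and $e_S(h)\le\Phi(h)+O(1)$ for some $S\supseteq Z\cup\{i\}$.

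(ii) Suppose $E_S(x)>1$ whenever $|S|\ge2$. After $m$ rounds of the quiet path of $x$ in $G$,
$$t_i\ell_i(x)=m/C(x)+O(1),\qquad e_S=mE_S(x)/C(x)+O(1).$$
In particular, for some constant $N$, every attribute is specified in any $N$ consecutive rounds of this path.

**PROOF:** (i) A set attaining $\Phi$ contains an open attribute, whose increment is at least $c\,e^{-\Phi}$ by (1). The same bound then holds for $\Delta_i$ and, with a smaller constant, for one of its terms.

(ii) Let $\lambda=\min_lt_l\ell_l(x)$, so that $\Phi\le\lambda$. When $i$ is specified, take $S$ from (i). If $S=\{i\}$, then $t_i\ell_i(x)\le\lambda+O(1)$. Otherwise $\lambda E_S(x)\le e_S\le\lambda+O(1)$, which bounds $\lambda$, then $e_S$, and then $t_i$. Since $\lambda$ never decreases, every $t_i\ell_i(x)$ stays within $O(1)$ of $\lambda$. Summing the counts gives $m=\lambda C(x)+O(1)$. ∎

## 5. GLOBALLY OPTIMAL TREES:

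In this section $X$ is independent and $Q$ is arbitrary. The rate $\ell_i(x,S)$ then depends only on $i$ and $x(i)$, and we write it as $\ell_i$. Let $\ell^-$ and $\ell^+$ be the smallest and largest of these $2r$ rates. Define
$$k=\ln\frac1{\varepsilon\xi^2},\qquad R=1+\Big\lfloor\log_2\frac{r\ell^+}{\ell^-}\Big\rfloor,\qquad D=r\Big\lceil\frac{(4R+1)k}{\ell^-}\Big\rceil .$$
Note that $\ell^+\le\ln(1/\xi)\le k$.

The *level* of attribute $i$ at a complete history $h$ is $d_i(h)=t_i(h)\ell_i$. A specification of $i$ at $h$ is made *at level* $d_i(h)$. We show that an optimal tree keeps the levels close together, first on quiet paths and then on all paths.

**LEMMA 4:** Let $T$ be globally optimal.

(i) $T$ never specifies a contradicted attribute.

(ii) Suppose $T$ specifies $j$ at a complete history $h$, and its quiet path from $h$ ends at $h'$. Then $d_j(h)\le d_i(h')+k$ for every $i$ open at $h$.

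(iii) If $G$ specifies $j$ at a complete history $h$, then $d_j(h)\le d_i(h)+k$ for every $i$ open at $h$.

**PROOF:** (i) Suppose $T$ does so at $h$. Since $X$ is independent, the observed value is independent of $J$ and of the other unread cells, given $h$. It also leaves $A(h)$ unchanged. So we can skip it and follow the better of the two continuations without lowering the value.

Some attribute is uncontradicted at $h$, and with positive probability it remains so to the end. The final history is complete by Lemma 1(ii). Spending the saved round on that attribute is therefore a strict improvement.

(ii) The case $i=j$ is trivial. Otherwise, the posterior probability of $x^S$ is proportional to
$$Q(x^S)\exp\Big(-\sum_{l\in S\setminus Z}d_l(h)\Big).$$
On this scale, the left side of Lemma 2 is at most $e^{-d_j(h)}$. Under $J=x^{Z\cup\{i\}}$, attribute $i$ stays open exactly when the quiet path is followed. So the right side is at least $\xi^2\varepsilon\,e^{-d_i(h')}$. Now take logarithms.

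(iii) Apply the same argument to the problem with one round left. ∎

By (i), every reordering of a globally optimal tree is again a globally optimal tree.

**LEMMA 5:** Consider a path of a globally optimal tree on which attribute $i$ is open at the end, with final level $b$. Every specification at a complete history of this path is made at a level below $b+4Rk$.

**PROOF:** Suppose not. For $s=0,\dots,R$ put $y_s=b+4sk$. Let $g_s$ be the last complete history of the path at which a specification is made at level $y_s$ or higher. Let $B_s$ consist of $i$ and all attributes specified at histories later than $g_s$. Then $B_0\subseteq\dots\subseteq B_R$, and all members of $B_s$ are open at $g_s$. Put
$$w_s=\sum_{j\in B_s}1/\ell_j .$$

Let $f_j$ be the final level of $j$ on the path. For $j\in B_s\setminus\{i\}$, the last specification of $j$ is made below level $y_s$. Also $f_i=b$. Hence
$$f_j\le y_s+k\qquad(j\in B_s).\tag{2}$$

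Compare our path with the quiet path from $g_s$. Both have length $n$ and make the same specification at $g_s$. Ours gives all later rounds to $B_s$, so its total count on $B_s$ is at least that of the quiet path. By Lemma 4(ii), the quiet path brings every member of $B_s$ to level at least $y_s-k$. Therefore
$$\sum_{j\in B_s}f_j/\ell_j\ \ge\ (y_s-k)\,w_s .$$

For $s\ge1$, apply (2) with index $s-1$ on $B_{s-1}$ and with index $s$ on the rest of $B_s$. This gives
$$(y_s-k)w_s\le(y_s-3k)w_{s-1}+(y_s+k)(w_s-w_{s-1}),$$
that is, $w_s\ge2w_{s-1}$. Thus $r/\ell^-\ge w_R\ge2^R/\ell^+$, contrary to the choice of $R$. ∎

We can now state the main theorem.

**THEOREM 1:** Let $X$ be independent and $Q$ arbitrary. Let $G$ be any locally optimal tree, and put $m=\max\{r,n-D\}$. A tree of depth $n$ is globally optimal if and only if it is a reordering of a tree that

- agrees with $G$ in the first $m$ rounds, and
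- is optimal given each of its histories of length $m$.

The individual can thus hill-climb without knowing $n$. If she is warned $D$ rounds before the end and optimizes from then on, she loses nothing.

For $u(A)=X(A)$ and marginals bounded away from 0 and 1, we may take $\ln(1/\xi)$ of order $r$. Since $\varepsilon\le3^{-r}$, the number $D$ is then at most a constant times $r\log r\log(1/\varepsilon)$.

**PROOF of Theorem 1:**

"Only if": Let $T$ be globally optimal. By Lemma 1 we can reorder it to agree with $G$ in the first $r$ rounds. Suppose it agrees with $G$ in the first $s$ rounds, where $r\le s<n-D$. Let $h$ be a history of length $s$ at which $G$ specifies $i$. We claim that $T$ specifies $i$ at or after $h$ on every path through $h$.

On a path where it does not, $i$ ends open at level $d_i(h)$. Let $j$ be specified on this path at or after $h$. Lemma 4(iii) gives $d_i(h)\le d_j(h)+k$. By Lemma 5, all these specifications of $j$ are made at levels in
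$$\big[d_j(h),\ d_j(h)+(4R+1)k\big).$$
There are at most $D/r$ of them. So the path ends within $D$ rounds of $h$, before round $n$. This is impossible while $i$ is open.

By the claim and Lemma 1(i), $T$ can be reordered to agree with $G$ in round $s+1$ as well. Induction gives agreement for $m$ rounds. The resulting tree is globally optimal, hence optimal given each of its histories.

"If": We have just shown that some globally optimal tree agrees with $G$ for $m$ rounds. Any tree that does so and continues optimally is at least as good. Reordering preserves the value. ∎

**COROLLARY 1:** For every realization of the tapes, $G_{n+D}$ reads every cell read by a globally optimal tree $T$ of depth $n$.

**PROOF:** We may assume that $T$ reads the first cells in its first $r$ rounds. Suppose $T$ later reads a cell of tape $j$ at level $y$, and $G_{n+D}$ does not. Then $j$ stays open under $G_{n+D}$, at a level of at most $y$. So $G_{n+D}$ uses all $n+D$ rounds. By Lemma 4(iii), its specifications after round $r$ are made at levels of at most $y+k$.

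If $T$ contradicts an attribute, $G_{n+D}$ reads no more of that tape than $T$ does. If $T$ leaves an attribute open, its final level exceeds $y-4Rk$ by Lemma 5, so $G_{n+D}$ reads at most $D/r$ more of its cells. On tape $j$ it reads fewer. In total it reads fewer than $n+D$ cells, a contradiction. ∎

## 6. COUNTEREXAMPLES to stronger versions of Theorem 1:

Let $D^*(n)$ be the least $d\ge0$ such that some globally optimal tree of depth $n$ agrees with some locally optimal tree in the first $n-d$ rounds. Schlag's theorem gives $D^*(n)=0$ under his assumptions. Theorem 1 gives $D^*(n)\le D$ whenever $X$ is independent.

**THEOREM 2:**

(a) Let $r\ge3$ and $K\ge14r$, let $X$ be uniform, and let $u(A)=X(A)$. There is a prior $Q$ with $\varepsilon\ge2^{-K}3^{-r}$ such that $D^*(n)\ge rK/6$ for all large $n$.

(b) Let $r=3$. For almost every $X$ in an open set containing all independent priors, and for every $Q$ and $u$, there is $c>0$ such that $D^*(n)\ge cn$ for all large $n$.

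In (a), $D$ is at most an absolute constant times $rK\log r$. So its order cannot be improved by more than a factor $\log r$.

**PROOF:** Put $d=D^*(n)$, and let the globally optimal tree $T$ agree with $G$ for $n-d$ rounds. Let $x=(0,\dots,0)$. In both parts we find a history $h$ on the quiet path of $x$ with two properties: $G$ specifies attribute 2 at $h$, and on every path through $h$ it specifies attribute 1 again by round $n-d$.

Move this specification of attribute 1 to $h$, as in Lemma 1(i). Let $g$ be $h$ followed by the contradiction of attribute 1. The reordered procedure is optimal and specifies attribute 2 at $g$. For every $l\ge3$, Lemma 2 gives
$$\sum_{S\supseteq\{1,2\}}W_S(g)\ \ge\ \xi^2\,W_{\{1,l\}}(g)\,P\big(l\text{ stays open}\mid g,\ J=x^{\{1,l\}}\big).\tag{3}$$
Write $m$ for the number of rounds remaining at $h$.

(a) Give each concept with free set $S$ a probability proportional to $q(S)$. Here $q(S)=2^K$ if $S=\{1,l\}$ for some $l\ge3$, and $q(S)=1$ otherwise. We may take $\xi=2^{-r}$. By (1), $G$ maximizes
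$$\sum_{S\supseteq Z\cup\{i\}}q(S)\,2^{-\sum_{l\in S\setminus Z}t_l}.$$

While attribute 1 is open, $G$ never specifies an $i$ with $t_i>t_1$. Indeed, replacing $i$ by 1 in a set that does not contain 1 strictly increases its term.

On the quiet path all counts tend to infinity and differ by $O(1)$, by Lemma 3(ii). The sum above is then $2^{-t_i}(1+o(1))$, so eventually $G$ always specifies an attribute of least count. From some round on, the counts therefore differ by at most one, and each attribute occurs in any $2r$ consecutive rounds.

Since $d\le D$, for large $n$ we can choose $h$ in this part of the path so that $G$ specifies attribute 2 at $h$ and $d+2r\le m\le d+4r$. From $h$ on, each other attribute is specified at most twice before attribute 1 is. So $h$ has both required properties.

Let the counts at $h$ lie in $\{t,t+1\}$. Choose $l\ge3$ that is specified at most $m/(r-2)$ times on the quiet path from $g$. After cancelling a common factor, (3) gives, for large $n$,
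$$2\cdot2^{-t}\ \ge\ 4^{-r}\,2^{K-t-1}\,2^{-m/(r-2)}.$$
Hence
$$d\ \ge\ m-4r\ \ge\ (r-2)(K-2r-2)-4r\ \ge\ \tfrac r3(K-2r-14)\ \ge\ rK/6 .$$

(b) For independent $X$ we have $E_S(x)=|S|$. Take the open set on which $\big|E_S(x)-|S|\big|<1/2$ for all $S$.

The differences between $E_{12}$, $E_{13}$ and $E_{23}$ are real-analytic functions of $X$ on the open simplex. None vanishes identically. For instance, changing only the weight of $(1,0,1)$ in the uniform prior changes $E_{13}$ but not the other two. So for almost every $X$ in our set, after renaming attributes,
$$1<E_{13}<E_{12}<E_{23}<E_{123}.$$

We may assume $d\le n/2$. With $N$ from Lemma 3(ii), choose $h$ so that $G$ specifies attribute 2 at $h$ and $d+N+1\le m\le d+2N+1$. Put $\lambda=(n-m)/C(x)$, which is of order $n$.

On the quiet path, attribute 1 is specified within $N$ rounds. Suppose attribute 2 or 3 is contradicted first. At that moment $e_S=\lambda E_S+O(1)$, so the exponents of both sets containing $\{2,3\}$ exceed $\Phi$ by order $n$. By Lemma 3(i), attribute 1 is specified next. Thus $h$ has the required properties.

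The left side of (3) is $O(e^{-\lambda E_{12}})$. The right side is at least $c\,e^{-\lambda E_{13}}\xi^m$. Therefore $m\ge cn-O(1)$, and $d=m-O(1)$. ∎

## 7. ASYMPTOTIC BEHAVIOR of locally optimal trees:

We now ask what is lost by hill-climbing to the very end. The *loss* of a procedure is $L(T)=\mathrm E\,u(J)-EV(T)$, and $L^*(n)$ is the least loss at depth $n$. For Schlag's objective, the loss is the probability that an opportunity is good but is passed up. A complete final history contributes
$$\sum_{S\supsetneq Z}W_S(h)\big(u(x^S)-u(x^Z)\big).\tag{4}$$

**THEOREM 3:** Let $X$ be independent. For almost every $Q$ there is $c>0$ such that, with probability $1-O(e^{-cn})$, a globally optimal tree of depth $n$ reads exactly the same cells as $G_n$.

**PROOF:** By Theorem 1 we may assume that the optimal tree agrees with $G$ up to a history $h$ of length $n-D$, unless both stop earlier. Suppose some attribute is open at $h$, and let $\lambda$ be the lowest open level. By Lemma 4(iii), all levels are at most $\lambda+2k$. Hence $\lambda\ge cn$ for large $n$.

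For open $i$ and $t_i(h)\le s<t_i(h)+D$, put
$$\delta_i(s)=Q(x^{Z\cup\{i\}})\big(u(x^{Z\cup\{i\}})-u(x^Z)\big)(1-e^{-\ell_i})\,e^{-s\ell_i}.$$
These numbers are of order $e^{-\lambda}$ and decrease geometrically in $s$.

For $i\ne j$ we have $\ln(\delta_i(s)/\delta_j(s'))=z-s\ell_i+s'\ell_j$. Here $z$ is the logarithm of a ratio of two distinct coordinates of $Q$, plus a term not depending on $Q$. Since $\sum_{s,s'\ge1}(s+s')^{-3}<\infty$, the Borel–Cantelli lemma shows that, for almost every $z$, only finitely many pairs satisfy
$$|z-s\ell_i+s'\ell_j|<(s+s')^{-3}.$$
There are finitely many choices of $x,Z,i,j$, and our $s,s'$ lie between $cn$ and $n$. So for almost every $Q$ and all large $n$, any two of the numbers $\delta_i(s)$ differ by at least $cn^{-3}e^{-\lambda}$.

Divide all probabilities by $P(h\mid J=x^Z)$. Concepts with two or more free attributes outside $Z$ then have total weight $O(e^{-2\lambda})$. Up to this error, the gain from a continuation that specifies only open attributes is the sum of the $\delta_i(s)$ along its quiet path. Likewise $\Delta_i=\delta_i(t_i)+O(e^{-2\lambda})$ on that path.

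The errors are much smaller than the gaps. So on their quiet paths, both the optimal continuation and $G$ collect exactly the $D$ largest numbers $\delta_i(s)$. These paths are followed if $J=x^Z$, which has conditional probability $1-O(e^{-\lambda})$. ∎

Next we allow dependent examples. Put $C^*=\max_xC(x)$. Call $X$ *regular* if, for all $x$,
$$E_S(x)>1\quad\text{whenever }|S|\ge2,\qquad\qquad\sum_{i\ne j}\frac1{\min_{S\supseteq\{i,j\}}\ell_i(x,S)}<C^*\quad\text{for all }j.\tag{5}$$
Regular priors form an open set. Every independent prior is regular, because the left sides are then $|S|$ and $C(x)-1/\ell_j(x)$.

The prior in Schlag's counterexample is also regular. It has $r=3$, $X(0,1,1)=0.10$, $X(1,0,1)=0.06$, and probability $0.14$ elsewhere.

- For $x\ne(1,0,1)$, we have $e^{-\ell_i(x)}\ge5/12$, and $e^{-\ell_i(x,S)}\le7/12$ when $|S|\ge2$.
- For $x=(1,0,1)$, the corresponding bounds are $3/10$ and $1/2$.

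The first condition in (5) follows from $(7/12)^2<5/12$ and $(1/2)^2<3/10$. The second follows from $2/\ln(12/7)<3/\ln2=C(0,0,0)$.

**THEOREM 4:** Let $X$ be regular and $Q$ arbitrary. There is $c>0$ such that
$$L(G_n)\le\big(1+O(e^{-cn})\big)L^*(n).$$
For all large $n$, $G_{n+1}$ is strictly better than every procedure of depth $n$.

**PROOF:** Choose $\eta>0$ so that the quantities in (5) are at least $1+\eta$ and at most $C^*/(1+\eta)$, respectively. Put
$$\rho_n=e^{-(1+\eta)n/C^*},\qquad F_x(t)=\sum_iQ(x^{\{i\}})\big(u(x^{\{i\}})-u(\{x\})\big)e^{-t_i\ell_i(x)}.$$
Let $F_x^*$ be the minimum of $F_x$ over positive integer vectors with sum $n$.

*Lower bound.* On constant tapes with values $x$, a globally optimal tree follows a path that contributes at least $F_x^*$ to the loss, by Lemma 1(ii) and (4). Every vector with sum $n$ has a coordinate with $t_i\ell_i(x)\le n/C(x)$. Thus
$$L^*(n)\ \ge\ \sum_xF_x^*\ \ge\ c\,e^{-n/C^*}.\tag{6}$$

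*Paths of $G_n$ without contradictions.* Let $t$ be the final counts on the quiet path of $x$. Let $\delta_i(s)$ be the decrease in $F_x$ when coordinate $i$ rises from $s$ to $s+1$. By Lemma 3(ii), during the last $N$ rounds all weights $W_S$ with $|S|\ge2$ are $O(\rho_n)$. So at a count of $s$ the increment $\Delta_i$ is $\delta_i(s)+O(\rho_n)$.

Every attribute $j$ is specified in those rounds, and each $\delta_i$ is decreasing. Hence
$$\delta_j(t_j-1)\ge\delta_i(t_i)-O(\rho_n)\qquad\text{for all }i,j.$$
A minimizer of $F_x$ can be reached from $t$ by at most $n$ unit transfers, each from a coordinate above its target to one below its target. By the last inequality and monotonicity, each transfer lowers $F_x$ by at most $O(\rho_n)$. So this path contributes at most $F_x^*+O(n\rho_n)$.

*Paths of $G_n$ with contradictions.* Suppose the first contradiction is of $j$, in round $m$. We may assume some attribute is open at the end, since otherwise (4) vanishes. Let $\Phi$ be evaluated at the end.

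By Lemma 3(ii), after round $m$ every $S$ with $|S|\ge2$ has $e_S\ge\varphi$, where $\varphi=(1+\eta)m/C^*-O(1)$. In particular $\Phi\ge\varphi$. Let $N_i$ be the number of later specifications of $i$. If $N_i\ge1$, Lemma 3(i) at the last of them gives a set $S\supseteq\{i,j\}$ with
$$\varphi+(N_i-1)\,\ell_i(x,S)\le\Phi+O(1).$$
Solving for $N_i$ and summing over $i\ne j$,
$$n-m\le(\Phi-\varphi)\,\frac{C^*}{1+\eta}+O(1).$$
Therefore $\Phi\ge(1+\eta)n/C^*-O(1)$, and the path contributes $O(\rho_n)$.

A path is determined by $x$ and the rounds of its contradictions, so there are $O(n^r)$ paths. Altogether $L(G_n)\le\sum_xF_x^*+O(n^r\rho_n)$. With (6), this proves the first claim.

Finally, each final history of $G_n$ with an open attribute contributes $O(e^{-\Phi})$ to the loss. The next round gains at least $c\,e^{-\Phi}$ there, by Lemma 3(i). Hence $L(G_{n+1})\le(1-c)L(G_n)<L^*(n)$ for large $n$. ∎

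**EXAMPLE:** Without regularity, hill-climbing can fall behind by a fixed fraction of $n$.

Let $r=4$, $x=0000$ and $u(A)=X(A)$. Let $X$ be proportional to the following weights.

| item | 0000 | 1000 | 0110 | others ending in 0 | 0001 | others ending in 1 |
|---|---|---|---|---|---|---|
| weight | $\sigma^2$ | 1 | 2 | $\sigma$ | $\tau$ | $\sigma^3$ |

Fix $\sigma<1/10$ so small that the following hold.

- The rates $\ell_1(x)$, $\ell_2(x)$, $\ell_3(x)$, $\ell_1(x,\{1,2\})$, $\ell_1(x,\{1,3\})$, $\ell_2(x,\{2,3\})$ and $\ell_3(x,\{2,3\})$ are at least 100. They tend to infinity as $\sigma\to0$.
- For $S=\{1,2,3\}$, $\ell_1(x,S)\in[0.4,0.41]$ and $\ell_2(x,S)=\ell_3(x,S)\in[1,1.1]$. Their limits are $\ln\frac32$ and $\ln3$.

Put $H=1/\ell_4(x)$. As $\tau\to0$, the only other rates that tend to zero belong to the three other neighbors of $0001$, and they are asymptotic to $1/(\sigma H)$. Fix $\tau$ so that every rate other than $\ell_4(x)$ is at least $8/H$.

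Consider the quiet path of $x$ in $G$. There $t_4\ge H\Phi$, so $e_S\ge8\Phi$ whenever $4\in S$ and $|S|\ge2$. Suppose $G$ specifies attribute 2. By (1), the sets $\{1,2\}$ and $\{1,2,3\}$ contribute at most $4\sigma\Delta_1\le\Delta_2/2$ to $\Delta_2$. Hence some other $S\ni2$ has $e_S\le\Phi+O(1)$. If $4\in S$, then $\Phi$ and $t_2$ are bounded. Otherwise $S$ is $\{2\}$ or $\{2,3\}$.

In either case $t_2\le\Phi/100+O(1)$, and the same holds for $t_3$. Now $e_{\{1,2,3\}}\ge\Phi$ forces $t_1\ge2\Phi-O(1)$. So $n\ge(H+2)\Phi-O(1)$, and
$$L(G_n)\ge c\,e^{-n/(H+2)}.$$

Compare the following procedure. It first specifies each attribute once. On the quiet path of $x$ it then uses the proportions $0.1:1:0.1:H$, up to rounding. Everywhere else it cycles through the open attributes.

On the quiet path of $x$, every $e_S$ with $S\neq\varnothing$ grows by at least $1/(H+1.2)$ per round, up to a bounded total error. Elsewhere, every $S$ containing an open attribute gains at least $2/H$ per round in the same sense. Hence
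$$L^*(n)=O\big(n^4e^{-n/(H+1.2)}\big).$$
To match this, $G$ needs at least $\frac{H+2}{H+1.2}\,n-O(\log n)$ rounds.

## 8. DISCUSSION:

The two independence assumptions in Schlag's theorem play different roles. Dependence between the attributes of the concept changes posterior odds by bounded factors, which a bounded number of observations can offset. Dependence in the examples changes the rates at which evidence accumulates. A late contradiction can then change the meaning of all earlier observations.

The closest earlier work is Schlag [1991], to whom the model, the locally optimal trees and the switching of observations are due. His proof uses the fact that observing one attribute leaves the ranking of the others unchanged. This fails for dependent $Q$, and Lemmas 4 and 5 take its place.

Liang, Mu and Syrgkanis [2018] show that myopic sampling of correlated normal signals is generically optimal after finitely many periods. Theorem 3 shares two ideas with their work: correlation becomes negligible as observations accumulate, and near ties can be excluded by a Diophantine argument. In their model the myopic choices do not depend on the observed values. Here they do, and the exceptional rounds come at the end. By Theorem 2(a), these rounds can persist at all large horizons.

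With independent $X$, the model can be read as a search for several hidden objects, the free attributes, with an arbitrary joint prior. For a single object, optimality of one-step look-ahead is classical (Chew [1967], Hall [1977]). Assaf and Zamir [1985] study the search for one of several objects, and show that slight uncertainty about their distribution can greatly change the optimal rule.

Theorem 1 has the form of a turnpike theorem, as in Shapiro [1968]. His result concerns discounted problems with finitely many states, and its early decisions are those of an infinite-horizon optimum. Here the state space grows with the horizon and the early decisions are myopic. The guarantees of Golovin and Krause [2011] for greedy policies require adaptive submodularity, whereas here one contradiction can raise the gain from another. Related models of limited attention are studied by Ben-David and Dichterman [1998] and Soloviev and Halpern [2020].

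Three questions remain. First, our bound $D$ does not shrink as $Q$ approaches independence, where for $u(A)=X(A)$ Schlag's theorem gives $D^*(n)=0$. Second, a factor $\log r$ separates Theorems 1 and 2(a). Third, regularity is sufficient for Theorem 4 and cannot simply be dropped, but we have not characterized the priors for which its conclusion holds.

## REFERENCES to related papers:

Assaf D., Zamir S., "Optimal Sequential Search: A Bayesian Approach", Ann. Statist. 13(3), 1213–1221 (1985).

Ben-David S., Dichterman E., "Learning with Restricted Focus of Attention", J. Comput. System Sci. 56(3), 277–298 (1998).

Chew M. C., "A Sequential Search Procedure", Ann. Math. Statist. 38, 494–502 (1967).

Golovin D., Krause A., "Adaptive Submodularity: Theory and Applications in Active Learning and Stochastic Optimization", J. Artificial Intelligence Res. 42, 427–486 (2011).

Hall G. J., "Strongly Optimal Policies in Sequential Search with Random Overlook Probabilities", Ann. Statist. 5(1), 124–135 (1977).

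Liang A., Mu X., Syrgkanis V., "Optimal and Myopic Information Acquisition", arXiv:1703.06367 (2018).

Schlag K., "Bounded Perception and Learning how to Decide", Discussion Paper 972, Center for Mathematical Studies in Economics and Management Science, Northwestern University (1991).

Shapiro J. F., "Turnpike Planning Horizons for a Markovian Decision Model", Management Sci. 14(5), 292–300 (1968).

Soloviev M., Halpern J. Y., "Information Acquisition Under Resource Limitations in a Noisy Environment", arXiv:2005.10383 (2020).
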